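# Ehrhard's inequality for Gamma and Dirichlet distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a vector of independent Gamma random variables with a common scale and arbitrary shapes, and let $G$ be the distribution function of the sum of its coordinates. We prove that $G^{-1}(\mathbb P(X\in K))$ is concave under Minkowski combinations of nonempty lower subsets $K$ of the orthant, with equality for the sublevel sets of the sum. The same holds for Dirichlet distributions whose last parameter is at least one. The Gaussian inequality of Ehrhard and Borell follows in the limit of large shapes. We deduce the best possible left tail bound for nondecreasing convex functions of $X$ with given mean and variance and, in the Gamma case, the exact $\ell^1$ isoperimetric inequality for lower sets.

## 1 Ehrhard type inequalities

Ehrhard [6] discovered that the standard Gaussian measure $\gamma$ satisfies

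$$\Phi^{-1}\big(\gamma((1-\lambda)B_0+\lambda B_1)\big)\geqslant(1-\lambda)\Phi^{-1}(\gamma(B_0))+\lambda\Phi^{-1}(\gamma(B_1)) \tag{1.1}$$

for convex sets $B_0,B_1$, where $\Phi$ is the normal distribution function. Latała [13] removed the convexity of one set, and Borell [4] of both. Parallel half-spaces give equality, so that (1.1) compares nonlinear functions of a Gaussian vector with a linear form without any loss.

For weighted sums of independent Gamma variables, Bercu, Delyon and Rio [1, Theorem 2.57] bound each tail by means of the rate function of a single Gamma variable. This suggests that the sum of the variables could play the part of the Gaussian linear form. We show that it does, exactly and at the level of sets. The inequality is stated in Subsection 1.1, proved in the plane in Subsection 1.2, and extended to all dimensions in Subsection 1.3. Tail bounds are derived in Sections 2 and 3.

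### 1.1 The main inequality

For $x$ in $\mathbb R_+^n=[0,\infty[^n$, put $|x|=x_1+\cdots+x_n$. Vectors are ordered coordinatewise. A subset $K$ of $\mathbb R_+^n$ is a *lower set* if $0\leqslant y\leqslant x$ and $x\in K$ imply $y\in K$. Throughout, $\lambda$ is a number in $]0,1[$. For two numbers, vectors or sets $u_0,u_1$, we write

$$\bar u=(1-\lambda)u_0+\lambda u_1 .$$

If $K_0$ and $K_1$ are lower sets, so is $\bar K$.

Let $0<T\leqslant\infty$, and let $\varphi$ be a positive function of class $C^3$ on $[0,T[$ such that

$$\varphi'<0\qquad\text{and}\qquad m=-\varphi/\varphi'\ \text{ is concave and nonincreasing.} \tag{1.2}$$

Given positive numbers $a_1,\dots,a_n$, let $X$ be a random vector with density proportional to

$$\varphi(|x|)\prod_{k=1}^n x_k^{a_k-1}\qquad\text{on}\qquad \Omega=\{x\in\mathbb R_+^n:|x|<T\}. \tag{1.3}$$

This function is integrable: $\varphi$ is bounded, and it is an exponential when $T=\infty$, because $m$ is then constant. Put $S_n=X_1+\cdots+X_n$ and $A=a_1+\cdots+a_n$. The distribution function $G$ of $S_n$ is an increasing bijection from $[0,T]$ onto $[0,1]$.

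**Theorem 1.1.** *Assume (1.2) and (1.3). Then, for any nonempty lower sets $K_0,K_1\subset\Omega$,*

$$G^{-1}\big(\mathbb P(X\in\bar K)\big)\geqslant(1-\lambda)G^{-1}\big(\mathbb P(X\in K_0)\big)+\lambda G^{-1}\big(\mathbb P(X\in K_1)\big). \tag{1.4}$$

*Equality holds when $K_j=\{x\in\mathbb R_+^n:|x|\leqslant r_j\}$ with $0\leqslant r_j<T$.*

**Remark 1.2.** There are two main cases.

- *The Gamma case.* Take $\varphi(s)=e^{-s}$ and $T=\infty$, so that $m=1$. The $X_k$ are independent with laws $\Gamma(a_k,1)$, and $S_n$ has the law $\Gamma(A,1)$.
- *The Dirichlet case.* Take $\varphi(s)=(1-s)^{b-1}$ with $b>1$ and $T=1$, so that $m(s)=(1-s)/(b-1)$. The vector $(X,1-S_n)$ has the Dirichlet law with parameters $(a_1,\dots,a_n,b)$, and $S_n$ has the law Beta$(A,b)$.

The shapes $a_k$ may be arbitrarily small, so these laws need not be log-concave. Letting $b$ decrease to $1$ gives (1.4) for $b=1$. Then $G^{-1}(p)=p^{1/A}$, and (1.4) is the Brunn–Minkowski inequality for lower sets with a monomial weight. Large shapes lead to (1.1), as shown in Section 4.

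**Remark 1.3.** No other function of the probability gives a stronger inequality. Suppose that (1.4) holds with a nondecreasing function $\Psi$ in place of $G^{-1}$. Testing it on the sets $\{|x|\leqslant r\}$ shows that $\Psi\circ G$ is concave, so the inequality for $\Psi$ follows from (1.4). This covers two known results in the Gamma case. The choice $\Psi=\Phi^{-1}$ comes from (1.1), since a Gamma variable is an increasing convex function of a normal one (van Zwet [18]). For exponential variables, the choice $\Psi(p)=p^{1/n}$ is due to Livshyts, Marsiglietti, Nayar and Zvavitch [14]. We have not found (1.4) in the literature, even for two exponential variables.

**Remark 1.4.** The restriction to lower sets cannot be dropped. For one exponential variable and $K=[r,\infty[$, we have $G^{-1}(\mathbb P(X\in K))=-\log(1-e^{-r})$, which is strictly convex in $r$. Among sufficiently regular even laws on the line, only the Gaussian satisfies the unrestricted functional form of (1.1) with its own distribution function; see Ivanisvili [10].

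The proof replaces planar sections of the sets by triangles of the same mass, in the spirit of Ehrhard's symmetrization. The planar inequality is obtained by a maximum principle along a semigroup, a strategy introduced for (1.1) by Borell [4]. In place of the heat semigroup we use fractional integration, with the shape parameter as time. The resulting equation is nonlocal, and its integrand turns out to be concave.

### 1.2 The planar inequality

For $t>0$, let $\sigma_t(ds)=s^{t-1}ds/\Gamma(t)$ on $]0,\infty[$, and let $\sigma_0$ be the Dirac mass at $0$. Then $\sigma_t*\sigma_{t'}=\sigma_{t+t'}$. For $\kappa>0$ and $c,r\geqslant0$ with $c+r<T$, define

$$H_\kappa(c,r)=\int_0^r\varphi(c+y)\,\sigma_\kappa(dy).$$

Let $D$ be a nonempty compact lower subset of $\mathbb R_+^2$, and put $\|D\|=\max\{s+y:(s,y)\in D\}$. We call $(c,D)$ *admissible* if $c\geqslant0$ and $c+\|D\|<T$. For $\alpha,\beta>0$, the *radius* $\rho=\rho_{\alpha,\beta}(c,D)$ of an admissible pair is the unique number in $[0,\|D\|]$ such that

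$$H_{\alpha+\beta}(c,\rho)=\iint_D\varphi(c+s+y)\,\sigma_\alpha(ds)\,\sigma_\beta(dy). \tag{1.5}$$

By the convolution identity, $D$ has the same mass as the triangle $\{s+y\leqslant\rho\}$. The number $c$ will later be the sum of the remaining coordinates.

**Proposition 1.5.** *Let $(c_j,D_j)$, $j=0,1,2$, be admissible pairs with $c_2=\bar c$ and $D_2\supset\bar D$. Then, for any $\alpha,\beta>0$, the radii $\rho_j=\rho_{\alpha,\beta}(c_j,D_j)$ satisfy $\rho_2\geqslant\bar\rho$.*

We need three lemmas. The first uses the monotonicity of $m$.

**Lemma 1.6.** *If $(c,D)$ and $(c',D')$ are admissible, $c\leqslant c'$ and $D'\subset D$, then $\rho_{\alpha,\beta}(c',D')\leqslant\rho_{\alpha,\beta}(c,D)$.*

*Proof.* The radius is nondecreasing in the set, so we may assume that $D=D'$. Put $\rho=\rho_{\alpha,\beta}(c,D)$. Since $(\log\varphi)'=-1/m$ is nonincreasing, so is $\omega(u)=\varphi(c'+u)/\varphi(c+u)$. Hence, for $s+y\leqslant\|D\|$,

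$$\big(\mathbf 1_D(s,y)-\mathbf 1_{\{s+y\leqslant\rho\}}\big)\big(\omega(s+y)-\omega(\rho)\big)\leqslant0 .$$

Integrate against $\varphi(c+s+y)\sigma_\alpha(ds)\sigma_\beta(dy)$. The term containing $\omega(\rho)$ vanishes by (1.5). What remains says that, with the parameter $c'$, the mass of $D$ is at most that of the triangle of radius $\rho$. $\square$

The second lemma uses the concavity of $m$. It is a version with parameters of the fact behind the convexity criterion for generalized means of Hardy, Littlewood and Pólya [8, Theorem 106]. The analogy between that criterion and (1.1) was pointed out by van Handel [7].

**Lemma 1.7.** *On the open convex set*

$$U=\{(\delta,r,z):\ r>0,\ r+\delta>0,\ 0<z<T,\ 0<z+\delta<T\},$$

*the function*

$$\Lambda(\delta,r,z)=\int_0^\delta\frac{r\,\varphi(z+v)}{(r+v)\,\varphi(z)}\,dv$$

*is concave, and strictly increasing in $\delta$.*

*Proof.* The integrand is positive, which gives the second assertion. Write it as $e^{-\Theta}$. Then $\Theta=0$ at $v=0$, and $\partial_v\Theta=1/w$, where

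$$w=\Big(\frac1{r+v}+\frac1{m(z+v)}\Big)^{-1}.$$

The map $(p,q)\mapsto(1/p+1/q)^{-1}$ is concave and increasing on $]0,\infty[^2$. Therefore $w$ is concave in $(v,r,z)$.

Let $(r,z)$ depend affinely on a real parameter $t$. It suffices to show that the Hessian of $\Lambda$ in $(\delta,t)$ is negative semidefinite. With subscripts denoting partial derivatives,

$$\Lambda_{\delta\delta}=-\frac{e^{-\Theta}}{w}<0,\qquad \Lambda_{\delta t}=-\Theta_te^{-\Theta},\qquad \Lambda_{tt}=\int_0^\delta(\Theta_t^2-\Theta_{tt})e^{-\Theta}\,dv,$$

where functions outside the integral are evaluated at $v=\delta$. We must prove that the Schur complement

$$Q=\Lambda_{tt}+w\,\Theta_t^2\,e^{-\Theta}$$

is nonpositive. Since $\Theta_{tv}=-w_t/w^2$, we have

$$\partial_\delta Q=e^{-\Theta}B,\qquad\text{where}\qquad B=w_v\Theta_t^2-\frac{2w_t\Theta_t}{w}-\Theta_{tt}.$$

Differentiating again, and using $\Theta_{ttv}=-w_{tt}/w^2+2w_t^2/w^3$, we obtain

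$$\partial_vB=w_{vv}\Theta_t^2-\frac{2w_{vt}\Theta_t}{w}+\frac{w_{tt}}{w^2}.$$

This is the Hessian form of $w$ at the vector $(\Theta_t,-1/w)$, so it is nonpositive. Both $B$ and $Q$ vanish at $\delta=0$. It follows that $Q$ is nondecreasing for $\delta<0$ and nonincreasing for $\delta>0$, whence $Q\leqslant0$. $\square$

The third lemma describes the flow. A *profile of length* $L>0$ is a nonincreasing Lipschitz function $f$ on $[0,L]$ which vanishes exactly at $L$. To a profile we attach the lower sets

$$D=\{(x,y):0\leqslant x\leqslant L,\ 0\leqslant y\leqslant f(x)\},\qquad D^x=\{(s,y)\in\mathbb R_+^2:(x+s,y)\in D\}.$$

Suppose that $(c,D)$ is admissible, and fix $\beta>0$. For $x$ in $[0,L]$, put

$$f(0,x)=f(x),\qquad f(t,x)=\rho_{t,\beta}(c+x,D^x)\quad\text{for }t>0. \tag{1.6}$$

Note that $c+x+f(t,x)\leqslant c+\|D\|<T$.

**Lemma 1.8.** *The function (1.6) is continuous on $[0,\infty[\,\times[0,L]$, is nonincreasing in $x$, and vanishes exactly at $x=L$. For $t>0$, $x<L$ and $0<h<1$, put*

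$$\ell=f(t,x),\qquad s(h)=\max\{s\in[0,L-x]:f(t,x+s)\geqslant h\ell\}.$$

*Then $f$ is differentiable in $t$ at $(t,x)$, and*

$$\partial_tf(t,x)=\int_0^1\frac{h^{\beta+t-1}}{1-h}\,\Lambda\big(s(h)-(1-h)\ell,\ (1-h)\ell,\ c+x+\ell\big)\,dh. \tag{1.7}$$

*The argument of $\Lambda$ lies in $U$, and the integral converges absolutely.*

*Proof.* Let $M(x)=H_\beta(c+x,f(x))$ on $[0,L]$, and $M(x)=0$ for $x>L$. This function is Hölder continuous with exponent $\theta=\min(\beta,1)$. By Fubini's theorem, (1.6) means that

$$H_{\beta+t}(c+x,f(t,x))=M_t(x),\qquad\text{where}\qquad M_t(x)=\int M(x+s)\,\sigma_t(ds). \tag{1.8}$$

The restriction of $\sigma_t$ to $[0,L]$ is weakly continuous in $t\geqslant0$. At $t=0$, this holds because $\sigma_t([0,\varepsilon])=\varepsilon^t/\Gamma(1+t)$ tends to $1$ for each $\varepsilon>0$. Thus $M_t(x)$ is jointly continuous. As $H$ is continuous in all its variables and strictly increasing in the last one, $f$ is jointly continuous too. Monotonicity in $x$ follows from Lemma 1.6, and $M_t(x)>0$ exactly when $x<L$.

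Now fix $t>0$ and $x<L$, and put $\kappa=\beta+t$. The function $M_t(x)$ is smooth in $t$ and $\theta$-Hölder in $x$. Since $\ell>0$, the implicit function theorem applies to (1.8). It shows that $f$ is differentiable in $t$, and that

$$f(t,x+s)=\ell+O(s^\theta)\qquad\text{as }s\downarrow0. \tag{1.9}$$

Extend $f(t,\cdot)$ by $0$ beyond $L$. For $\varepsilon>0$, the convolution identity gives $M_{t+\varepsilon}(x)=\int M_t(x+s)\sigma_\varepsilon(ds)$. Hence $H_{\kappa+\varepsilon}(c+x,f(t+\varepsilon,x))$ and $H_{\kappa+\varepsilon}(c+x,\ell)$ are the integrals of $\varphi(c+x+s+y)\sigma_\varepsilon(ds)\sigma_\kappa(dy)$ over the respective regions

$$\{0<y\leqslant f(t,x+s)\}\qquad\text{and}\qquad\{0<y\leqslant\ell-s\}.$$

By monotonicity, both regions lie below the height $\ell$, and their horizontal sections are intervals starting at $s=0$. Subtracting, we get

$$\int_\ell^{f(t+\varepsilon,x)}\varphi(c+x+y)\,\sigma_{\kappa+\varepsilon}(dy)=\frac1{\Gamma(\varepsilon)}\int_0^\ell\int_{\ell-y}^{s(y/\ell)}\varphi(c+x+s+y)\,s^{\varepsilon-1}\,ds\,\sigma_\kappa(dy).$$

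The symmetric difference of the two regions is bounded, and by (1.9) it has finite measure for $s^{-1}ds\,\sigma_\kappa(dy)$. Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Since $\varepsilon\Gamma(\varepsilon)\to1$, dominated convergence yields

$$\ell^{\kappa-1}\varphi(c+x+\ell)\,\partial_tf(t,x)=\int_0^\ell y^{\kappa-1}\int_{\ell-y}^{s(y/\ell)}\varphi(c+x+s+y)\,\frac{ds}s\,dy,$$

with absolute convergence. The substitutions $y=h\ell$ and $s=(1-h)\ell+v$ give (1.7). Finally, $s(h)>0$ by continuity, and $0<c+x+s(h)+h\ell\leqslant c+\|D\|<T$. So the argument of $\Lambda$ lies in $U$. $\square$

**Proof of Proposition 1.5.** *Step 1: regularization.* Let $D$ be a nonempty compact lower set and let $\eta>0$. Denote by $u(x)$ the height of $D+[0,2\eta]^2$ above $x$, with $u(x)=0$ when the section is empty. The function $x\mapsto\eta^{-1}\int_x^{x+\eta}u$, restricted to its support, is a profile. The set attached to it lies between $D+[0,\eta]^2$ and $D+[0,2\eta]^2$.

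Apply this construction to $D_0$, $D_1$ and $D_2+[0,2\eta]^2$. For small $\eta$, the new pairs are admissible. Their radii tend to $\rho_0,\rho_1,\rho_2$ as $\eta\downarrow0$, since the $D_j$ are compact. We may therefore assume that each $D_j$ is attached to a profile $f_j$ of length $L_j$, and that

$$D_2\supset\bar D+[0,\eta]^2 .\tag{1.10}$$

In particular, $L_2>\bar L$. Define the flows $f_j(t,x)$ by (1.6), and put

$$\Xi(t,x_0,x_1)=f_2(t,\bar x)-(1-\lambda)f_0(t,x_0)-\lambda f_1(t,x_1)$$

on $[0,\alpha]\times[0,L_0]\times[0,L_1]$. Since $\Xi(\alpha,0,0)=\rho_2-\bar\rho$, it is enough to show that $\Xi$ is positive.

*Step 2: the first contact.* The function $\Xi$ is continuous, and $\Xi(0,\cdot,\cdot)\geqslant\eta$ by (1.10). Suppose that it is not everywhere positive. There is then a first time $t>0$ at which it vanishes, say at $(x_0,x_1)$. At that time,

$$\Xi(t,\cdot,\cdot)\geqslant0\qquad\text{and}\qquad\partial_t\Xi(t,x_0,x_1)\leqslant0. \tag{1.11}$$

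The derivative exists by Lemma 1.8 and because $f_j(\cdot,L_j)=0$.

Put $x_2=\bar x$ and $\ell_j=f_j(t,x_j)$. Then $\ell_2=\bar\ell$, and $\ell_2>0$ because $x_2\leqslant\bar L<L_2$. Thus at most one of $\ell_0,\ell_1$ is zero. Fix $h$ in $]0,1[$. Define $s_j=s_j(h)$ as in Lemma 1.8, with $s_j=0$ if $\ell_j=0$, and set

$$r_j=(1-h)\ell_j,\qquad\delta_j=s_j-r_j,\qquad z_j=c_j+x_j+\ell_j .$$

Then $r_2=\bar r$ and $z_2=\bar z$. The first part of (1.11), applied at $(x_0+s_0,x_1+s_1)$, gives

$$f_2(t,x_2+\bar s)\geqslant(1-\lambda)h\ell_0+\lambda h\ell_1=h\ell_2 .$$

Hence $s_2\geqslant\bar s$, that is, $\delta_2\geqslant\bar\delta$. This inequality is strict for all small $h$. Indeed, $x_2+s_2(h)$ tends to $L_2$ as $h\downarrow0$, whereas $x_2+\bar s\leqslant\bar L$.

*Step 3: the contradiction.* By Lemma 1.7,

$$\Lambda(\delta_2,r_2,z_2)\geqslant\Lambda(\bar\delta,\bar r,\bar z)\geqslant(1-\lambda)\Lambda(\delta_0,r_0,z_0)+\lambda\Lambda(\delta_1,r_1,z_1), \tag{1.12}$$

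and the first inequality is strict for small $h$.

If $\ell_0=0$, the corresponding term of (1.12) is read as $0$. To justify this, observe that $z_0=c_0+L_0$ lies in $]0,T[$. Apply concavity with the point $(0,\varepsilon,z_0)$ of $U$, at which $\Lambda$ vanishes, and let $\varepsilon\downarrow0$. The limit point $(\bar\delta,\bar r,\bar z)$ still belongs to $U$. The case $\ell_1=0$ is symmetric. With this convention, (1.7) also holds when $\ell_j=0$, both sides being zero.

Multiply (1.12) by $h^{\beta+t-1}/(1-h)$ and integrate over $]0,1[$. By (1.7), we obtain $\partial_t\Xi(t,x_0,x_1)>0$, which contradicts (1.11). $\square$

### 1.3 Higher dimensions

We first settle the question of measurability.

**Lemma 1.9.** *A nonempty lower set $K$ is Lebesgue measurable. Up to a null set, it is an increasing union of compact lower subsets.*

*Proof.* Let $B$ be the union of the boxes $\{0\leqslant x\leqslant q\}$ over the rational points $q$ of $K$. If $x\in K$, then $\theta x\in B$ for all $\theta$ in $]0,1[$. Thus $B\subset K\subset B'$, where $B'=\bigcap_{j\geqslant2}(1-1/j)^{-1}B$. The Borel set $B'\setminus B$ meets each ray from the origin in at most one point, so it is null. Finite unions of the boxes give the required subsets. $\square$

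**Proof of Theorem 1.1.** Put $\mu_a(dx)=\varphi(|x|)\prod_k\sigma_{a_k}(dx_k)$ and $\mathcal R_a(K)=G^{-1}(\mathbb P(X\in K))$. By the convolution identity, $\mathcal R_a(K)$ is characterized by

$$\mu_a(K)=\int_0^{\mathcal R_a(K)}\varphi\,d\sigma_A. \tag{1.13}$$

In particular, $\mathcal R_a(\{|x|\leqslant r\})=r$, which gives the equality statement.

We prove (1.4) by induction on $n$, for all shapes at once. When $n=1$, we have $\mathcal R_a(K)=\sup K$, and (1.4) is an equality.

Let $n\geqslant2$. By Lemma 1.9, we may assume that $K_0$ and $K_1$ are compact. Then $K_2=\bar K$ is a compact lower subset of $\Omega$. For $\xi$ in $\mathbb R_+^{n-2}$, let $K_j(\xi)$ be the section of $K_j$ in the last two coordinates; when $n=2$, $\xi$ is the empty vector and $|\xi|=0$. If this section is nonempty, then $(|\xi|,K_j(\xi))$ is admissible. Define

$$K_j^*=\big\{(\xi,y):\ K_j(\xi)\neq\emptyset,\ \ 0\leqslant y\leqslant\rho_{a_{n-1},a_n}(|\xi|,K_j(\xi))\big\}.$$

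These sets have the following properties.

- By Lemma 1.6, they are nonempty lower subsets of $\{x\in\mathbb R_+^{n-1}:|x|<T\}$.
- Put $a^*=(a_1,\dots,a_{n-2},a_{n-1}+a_n)$. By (1.5) and Fubini's theorem, $\mu_{a^*}(K_j^*)=\mu_a(K_j)$. The total shape is unchanged, so (1.13) gives $\mathcal R_{a^*}(K_j^*)=\mathcal R_a(K_j)$.
- The section $K_2(\bar\xi)$ contains $(1-\lambda)K_0(\xi_0)+\lambda K_1(\xi_1)$, and $|\cdot|$ is linear on the orthant. So Proposition 1.5 gives $K_2^*\supset(1-\lambda)K_0^*+\lambda K_1^*$.

The induction hypothesis, applied to $K_0^*$ and $K_1^*$, now yields (1.4). $\square$

## 2 Left tails of convex functions

We now turn to $Z=F(X)$, where $F:\Omega\to\mathbb R$ is convex and nondecreasing in each coordinate. Examples include suprema of weighted sums with nonnegative weights, $\ell^p$ norms and last passage times. The class is stable under rescaling of each coordinate. Hence, in the Gamma case, the results of this section also apply to independent variables with laws $\Gamma(a_k,b_k)$, with $S_n$ standing for a $\Gamma(A,1)$ variable.

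**Theorem 2.1.** *Assume (1.2) and (1.3), and let $F$ be convex and nondecreasing. Then $Z$ has the same law as $\psi(S_n)$, for some convex nondecreasing function $\psi$ on $]0,T[$.*

**Remark 2.2.** In the Gamma case with $F(x)=x_1$, this is van Zwet's ordering of the Gamma laws by their shape [18]. For integrable $Z$, Jensen's inequality gives the sharp bound $\mathbb P(Z\leqslant\mathbb E[Z])\geqslant\mathbb P(S_n\leqslant\mathbb E[S_n])$. The passage from sets to convex functions, and this consequence, follow Kwapień's Gaussian argument [12].

*Proof.* Let $\psi(r)=\min\{y:\mathbb P(Z\leqslant y)\geqslant G(r)\}$. This function is nondecreasing, and $\psi(S_n)$ has the law of $Z$. For $r_0,r_1$ in $]0,T[$, the lower sets $K_j=\{F\leqslant\psi(r_j)\}$ have probability at least $G(r_j)$. By Theorem 1.1, $\bar K$ has probability at least $G(\bar r)$. On $\bar K$, convexity gives $F\leqslant(1-\lambda)\psi(r_0)+\lambda\psi(r_1)$. Therefore $\psi(\bar r)\leqslant(1-\lambda)\psi(r_0)+\lambda\psi(r_1)$. $\square$

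This representation determines the largest possible left tail for a given mean and variance. For $0\leqslant c<T$, let

$$\tau(c)=\frac{\mathbb E[(S_n-c)_+]}{\sqrt{\operatorname{Var}((S_n-c)_+)}} .$$

**Theorem 2.3.** *In the setting of Theorem 2.1, assume that $V=\operatorname{Var}(Z)$ is positive and finite. The function $\tau$ is continuous and strictly decreasing, and tends to $0$ at $T$. For any $c$ in $[0,T[$,*

$$\mathbb P\big(Z\leqslant\mathbb E[Z]-\tau(c)\sqrt V\big)\leqslant\mathbb P(S_n\leqslant c), \tag{2.1}$$

*with equality for $F(x)=(|x|-c)_+$. In the Gamma case, we also have, for any $x$ in $]0,1[$,*

$$\mathbb P\big(Z\leqslant\mathbb E[Z]-x\sqrt{AV}\big)\leqslant\exp\big(A(x+\log(1-x))\big). \tag{2.2}$$

**Remark 2.4.** Paouris and Valettas [15] proved that the left tail of a convex function of a Gaussian vector is subGaussian at the scale of the true variance. They deduced similar bounds for nondecreasing convex functions of exponential and chi-square variables. Valettas [17] and Chen [5] sharpened the constants, and Huang, Tang and Wang [9] determined the optimal Gaussian bound in terms of the mean and variance. These Gaussian results can be transferred to Gamma variables, but the transfer loses the total shape. For instance, Chen's bound gives $\exp(-Ax^2/2)$ in (2.2). By contrast, (2.1) is attained for every choice of shapes and at every level.

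**Remark 2.5.** For $Z=S_n$, (2.2) is inequality (2.105) of [1] with equal weights. For a weighted sum with unequal weights, that inequality uses the smaller shape $\mathbb E[Z]^2/V$ in place of $A$, and it is then better than (2.2).

*Proof.* Write $m_0=\mathbb P(S_n>c)$, and $m_j=\mathbb E[(S_n-c)_+^j]$ for $j=1,2$. Then $1+\tau^{-2}=m_2/m_1^2$. The derivative of this ratio in $c$ is $2(m_0m_2-m_1^2)/m_1^3$. It is positive by the Cauchy–Schwarz inequality, which is strict because $S_n$ has a density. The ratio is also at least $1/m_0$, which tends to infinity at $T$. This proves the assertions on $\tau$.

By Theorem 2.1, we may take $Z=\psi(S_n)$. Put $y=\mathbb E[Z]-\tau(c)\sqrt V$ and $p=\mathbb P(Z\leqslant y)$. Then $p<1$, and we may assume that $p>0$. Let $d=G^{-1}(p)$, so that $\psi(d)\leqslant y$, and define

$$Y=(S_n-d)_+,\qquad W=(Z-\psi(d))_+ .$$

We have $\mathbb E[W]\geqslant\mathbb E[Z]-y=\tau(c)\sqrt V$. Also $\operatorname{Var}(W)\leqslant V$, because $W$ is a 1-Lipschitz function of $Z$.

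By the convexity of $\psi$, we can write $W=Y\chi(Y)$ with $\chi$ nonnegative and nondecreasing. Let $\widetilde{\mathbb E}$ be the expectation under the probability with density $Y/\mathbb E[Y]$. Chebyshev's association inequality and Jensen's inequality give

$$\widetilde{\mathbb E}[Y\chi(Y)^2]\geqslant\widetilde{\mathbb E}[Y]\,\widetilde{\mathbb E}[\chi(Y)]^2,\qquad\text{that is,}\qquad \frac{\mathbb E[W^2]}{\mathbb E[W]^2}\geqslant\frac{\mathbb E[Y^2]}{\mathbb E[Y]^2}.$$

Thus $\mathbb E[W]\leqslant\tau(d)\sqrt{\operatorname{Var}(W)}\leqslant\tau(d)\sqrt V$. It follows that $\tau(c)\leqslant\tau(d)$, so $d\leqslant c$, which is (2.1). For $Z=(S_n-c)_+$, the event on the left of (2.1) is $\{Z\leqslant0\}$, and equality holds.

For (2.2), we use the crossing argument of Karlin and Novikoff [11]. Let $l$ be the increasing affine function such that $l(S_n)$ has the mean and variance of $Z$. We claim that, for $t>0$,

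$$\mathbb E[e^{-tZ}]\leqslant\mathbb E[e^{-t\,l(S_n)}]. \tag{2.3}$$

Assume that $\psi\neq l$. The function $\psi-l$ is convex and has mean zero under the law of $S_n$. So $\{\psi<l\}$ is a nonempty interval $]r_1,r_2[$, different from $]0,T[$. If only one of its endpoints, say $r$, belonged to $]0,T[$, then $(\psi-l)(\psi+l-2l(r))$ would have a constant sign and would not vanish on $]r_1,r_2[$. This is impossible, since it has mean zero. Hence $\psi=l$ at both $r_1$ and $r_2$.

Let $g(z)=e^{-tz}-q(z)$, where the quadratic polynomial $q$ is chosen so that $g'$ vanishes at $l(r_1)$ and $l(r_2)$. As $g'$ is concave, $g$ is nondecreasing between these two points and nonincreasing on each side of them. For every $r$, the numbers $\psi(r)$ and $l(r)$ lie in the same one of these three closed intervals. Moreover, $\psi\leqslant l$ on $[r_1,r_2]$ and $\psi\geqslant l$ elsewhere. Thus $g\circ\psi\leqslant g\circ l$. Taking expectations gives (2.3), because the first two moments agree.

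In the Gamma case, $l(r)=\mathbb E[Z]+(r-A)\sqrt{V/A}$. Hence (2.3) and Markov's inequality bound the left side of (2.2) by

$$\exp\big(A(u-ux-\log(1+u))\big)$$

for every $u>0$. The choice $u=x/(1-x)$ completes the proof. $\square$

**Example 2.6.** In the Gamma case with $A=1$, we find $\tau(c)^2=e^{-c}/(2-e^{-c})$. Whatever the number of variables, the optimal bound is therefore

$$\mathbb P\big(Z\leqslant\mathbb E[Z]-t\sqrt V\big)\leqslant\frac{1-t^2}{1+t^2},\qquad0<t\leqslant1 .$$

For $A=2$ and $c=1/2$, the deviation in (2.1) is about $1.087\sqrt V$. The optimal bound is about $0.090$, whereas the subGaussian bound is about $0.554$.

## 3 The isoperimetric inequality

This section concerns the Gamma case only, and no convexity is assumed. Let $\Delta=\{x\in\mathbb R_+^n:|x|\leqslant1\}$. For a lower set $K$, the set $K+t\Delta$ is the enlargement of $K$ in the orthant by $\ell^1$ balls of radius $t$.

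**Theorem 3.1.** *Let $X_1,\dots,X_n$ be independent with laws $\Gamma(a_k,1)$. For any nonempty lower set $K$ and any $t>0$,*

$$G^{-1}\big(\mathbb P(X\in K+t\Delta)\big)\geqslant G^{-1}\big(\mathbb P(X\in K)\big)+t. \tag{3.1}$$

*Consequently, let $Z=F(X)$, where $F$ is nondecreasing and 1-Lipschitz in each coordinate. If $M$ is a median of $Z$ and $M_A$ is the median of $S_n$, then*

$$\mathbb P(Z>M+t)\leqslant\mathbb P(S_n>M_A+t),\qquad \mathbb P(Z<M-t)\leqslant\mathbb P(S_n<M_A-t). \tag{3.2}$$

**Remark 3.2.** Equality holds for $K=r\Delta$ and for $Z=S_n$. Talagrand's inequality for exponential products [16] covers all measurable sets, up to numerical constants. Bobkov [2] solved the problem for lower sets and exponential variables under $\ell^\infty$ enlargements, where cubes are extremal. A discrete counterpart of (3.1), for lower subsets of the biased cube, is due to Bollobás and Leader [3].

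*Proof.* Apply Theorem 1.1 to $K_0=K$ and $K_1=(t/\lambda)\Delta$. Since $(1-\lambda)K\subset K$, the left side of (3.1) is at least $(1-\lambda)G^{-1}(\mathbb P(X\in K))+t$. Letting $\lambda\downarrow0$ proves (3.1).

Next, we have the inclusions

$$\{F\leqslant M\}+t\Delta\subset\{F\leqslant M+t\},\qquad \{F<M-t\}+t\Delta\subset\{F<M\}.$$

Together with (3.1), they give the two bounds in (3.2). The second bound is trivial when $\{F<M-t\}$ is empty. $\square$

## 4 Complements

We finally check that the Gaussian inequality can be recovered in full, although Theorem 1.1 concerns only lower sets.

**Proposition 4.1.** *The Gamma case of Theorem 1.1 with $n=2$ implies (1.1) for all compact subsets of $\mathbb R^d$ of positive measure, and hence, by inner regularity, for all Borel sets of positive measure.*

*Proof.* First let $B_0,B_1$ be subsets of $\mathbb R^2$, with Gaussian measures in $]0,1[$, which are stable under decreasing either coordinate. Apply (1.4) with $a_1=a_2=N$ to

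$$K_j=\big((N,N)+\sqrt N\,B_j\big)\cap\mathbb R_+^2 .$$

As $N\to\infty$, the law of $(X-(N,N))/\sqrt N$ tends to $\gamma$ in total variation. Also $(G^{-1}-2N)/\sqrt{2N}$ tends to $\Phi^{-1}$ locally uniformly on $]0,1[$. This gives (1.1) for such sets. After a rotation by $\pi/4$, they include the hypographs of all 1-Lipschitz functions on $\mathbb R$.

Next, let $f_0,f_1,f_2$ be $L$-Lipschitz functions on $\mathbb R^d$ such that

$$f_2(\bar x)\geqslant(1-\lambda)f_0(x_0)+\lambda f_1(x_1)\qquad\text{for all }x_0,x_1. \tag{4.1}$$

Choose an integer $k\geqslant L^2$. With $\zeta$ a standard normal variable and $e_i$ the coordinate vectors, put

$$P_if(x)=\Phi^{-1}\big(\mathbb E[\Phi(f(x+k^{-1/2}\zeta e_i))]\big).$$

The expectation is the Gaussian measure of the hypograph of a 1-Lipschitz function. By the first step, $P_i$ preserves (4.1). It also preserves the Lipschitz bound $L$. This follows from Jensen's inequality, since $p\mapsto\Phi(\Phi^{-1}(p)+c)$ is concave for $c\geqslant0$. Applying each $P_i$ exactly $k$ times and evaluating at the origin, we obtain

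$$\Phi^{-1}\Big(\int\Phi(f_2)\,d\gamma\Big)\geqslant(1-\lambda)\Phi^{-1}\Big(\int\Phi(f_0)\,d\gamma\Big)+\lambda\Phi^{-1}\Big(\int\Phi(f_1)\,d\gamma\Big).$$

For compact sets $B_0,B_1$ and $B_2=\bar B$, the functions $f_j=N-N^2\operatorname{dist}(\cdot,B_j)$ satisfy (4.1). Moreover, $\Phi(f_j)$ tends to $\mathbf 1_{B_j}$ as $N\to\infty$. This proves (1.1). $\square$

**Remark 4.2.** We have not determined all the cases of equality in (1.4), nor whether condition (1.2) can be weakened.

## References

1. Bercu, B., Delyon, B. and Rio, E.: Concentration inequalities for sums and martingales. SpringerBriefs in Mathematics, Springer (2015)
2. Bobkov, S. G.: Isoperimetric inequalities for distributions of exponential type. Ann. Probab. **22**, 978–994 (1994)
3. Bollobás, B. and Leader, I.: Isoperimetric inequalities and fractional set systems. J. Combin. Theory Ser. A **56**, 63–74 (1991)
4. Borell, C.: The Ehrhard inequality. C. R. Math. Acad. Sci. Paris **337**, 663–666 (2003)
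5. Chen, W.-K.: A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351 (2023)
6. Ehrhard, A.: Symétrisation dans l'espace de Gauss. Math. Scand. **53**, 281–301 (1983)
7. van Handel, R.: The Borell–Ehrhard game. Probab. Theory Related Fields **170**, 555–585 (2018)
8. Hardy, G. H., Littlewood, J. E. and Pólya, G.: Inequalities. Second edition, Cambridge University Press (1952)
9. Huang, Y., Tang, S. and Wang, S.: From Cauchy to Gaussian: sharp lower deviations and Ehrhard-type inequality. arXiv:2610.14880 (2026)
10. Ivanisvili, P.: A boundary value problem and the Ehrhard inequality. Studia Math. **246**, 257–293 (2019)
11. Karlin, S. and Novikoff, A.: Generalized convex inequalities. Pacific J. Math. **13**, 1251–1279 (1963)
12. Kwapień, S.: A remark on the median and the expectation of convex functions of Gaussian vectors. Probability in Banach spaces 9, Progr. Probab. **35**, 271–272 (1994)
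13. Latała, R.: A note on the Ehrhard inequality. Studia Math. **118**, 169–174 (1996)
14. Livshyts, G., Marsiglietti, A., Nayar, P. and Zvavitch, A.: On the Brunn–Minkowski inequality for general measures with applications to new isoperimetric-type inequalities. Trans. Amer. Math. Soc. **369**, 8725–8742 (2017)
15. Paouris, G. and Valettas, P.: A Gaussian small deviation inequality for convex functions. Ann. Probab. **46**, 1441–1454 (2018)
16. Talagrand, M.: A new isoperimetric inequality and the concentration of measure phenomenon. Lecture Notes in Math. **1469**, 94–124 (1991)
17. Valettas, P.: On the tightness of Gaussian concentration for convex functions. J. Anal. Math. **139**, 341–367 (2019)
18. van Zwet, W. R.: Convex transformations of random variables. Mathematical Centre Tracts **7**, Amsterdam (1964)
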